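\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\GD}{\Gamma_{\mathrm D}}
\newcommand{\GN}{\Gamma_{\mathrm N}}

\title[Well-posedness without passivity]{Well-posedness without passivity and kernel identification in linear viscoelasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

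\begin{document}

\begin{abstract}
We study the viscoelastic wave equation with a possibly singular, anisotropic and heterogeneous relaxation tensor of at most exponential growth. Instead of positivity of the kernels, we assume that no single-mode approximation has a characteristic root in some right half-plane, and that the Laplace transform of the tensor is coercive at one real point. For zero initial displacement this yields a unique solution, continuous in $H^1$, with bounds independent of the density. The velocity is continuous in $L^2$ if the tensor is bounded below near time zero. The assumption admits kernels that are not of positive type under any exponential weight. It is necessary for density-independent stability of Galerkin approximations and, for homogeneous isotropic laws, for the bound to hold uniformly over all bodies. For a homogeneous isotropic three-dimensional body loaded on the base of a cylindrical part, we also show that two scalar records on $(0,T)$ determine the shear and bulk relaxation functions on $(0,T)$.
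\end{abstract}
\maketitle

\section{Introduction}

The stress in a polymer or a soft tissue depends on the whole history of the strain, through memory kernels that usually have to be fitted to measurements. Nothing in such a fit forces the kernels to stay monotone or dissipative. One therefore needs to know for which kernels the wave equation can be solved at all.

Kaltenbacher, Khristenko, Nikoli\'c, Rajendran and Wohlmuth \cite{KKNRW} consider a constitutive law with three kernels. Their main results, Propositions 3.1 and 3.2, give well-posedness under two positivity conditions, which together make the memory passive. They also show that two kernels are identifiable if the body is driven by eigenfunctions and observed for all times.

In this paper we replace positivity by a condition that we call modal stability. It asks that certain scalar functions have no zeros in a right half-plane, and that the transformed relaxation tensor be coercive at one real point. For tensors of at most exponential growth we prove the following.
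\begin{itemize}
\item Modal stability gives a unique solution in $C([0,T];H^1)$, with constants independent of the density (Theorem~\ref{thm:main}). If the tensor is bounded below near $t=0$, the solution also lies in $C^1([0,T];L^2)$. Here the initial displacement is zero, and the traction starts from zero and has a derivative of bounded variation.
\item The condition is necessary for density-independent stability of Galerkin approximations. For a homogeneous isotropic law with nonzero shear and bulk relaxation functions $g_\mu,g_\kappa$ and $d\ge2$, it is necessary for the equation itself. The displacement estimate then holds uniformly over all bodies if and only if
\[
s+\alpha\,\wh g_\mu(s)+\beta\,\wh g_\kappa(s)\neq0\qquad\text{for all }\alpha,\beta>0
\]
on some right half-plane (Theorem~\ref{thm:converse}). This is strictly weaker than passivity, even up to an exponential weight (Example~\ref{ex}).
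\item For such isotropic laws in three dimensions and constant density, one tangential and one normal load on the end face of a beam determine both relaxation functions on the interval of observation (Theorem~\ref{thm:inverse}).
\end{itemize}
For passive laws the restrictions on the data can be dropped. Proposition~\ref{prop:passive} records this by the classical energy method. It needs neither the vanishing initial velocity nor the smallness of a resolvent kernel used in \cite[Proposition 3.2]{KKNRW} and its proof. We do not reprove the additional dissipation and fractional Sobolev bounds of \cite{KKNRW}, which rest on hypotheses that we drop.

The existence results known to us for nonsmooth tensor kernels in hyperbolic problems impose a sign on the principal part. This may be monotonicity, as in \cite{OS} and the recent papers \cite{GS,ZL}, positive type \cite{Pruss,Sae}, or positivity of the material law on a half-plane \cite{BDES,Tro}. The monograph \cite{Pruss} also treats parabolic problems under sector and regularity conditions, and gives an abstract criterion of Hille--Yosida type involving all derivatives of the resolvent. Our proof borrows from control theory the idea that stability for all gains produces a positive-real multiplier; see \cite{BW} for a rational function and \cite{ADKKM} for a family of polynomials. It also uses the hybrid matrix of passive network theory. For the identification of kernels we refer to \cite{AP,Janno,JW}. The passage from real Laplace asymptotics to uniqueness on a finite interval follows Simon \cite{Simon}.

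Section~\ref{sec:model} introduces the model and the assumptions. Section~\ref{sec:analysis} treats the forward problem and Section~\ref{sec:inverse} the inverse problem. The appendix contains a lemma on Laplace transforms.

\section{Modeling and problem setup}\label{sec:model}

Let $\Omega\subset\R^d$, $d\in\{1,2,3\}$, be a bounded Lipschitz domain. Its boundary is split into a clamped part $\GD$ of positive surface measure and a remainder $\GN$. The density is positive, with $\rho,1/\rho\in L^\infty(\Omega)$. We call $(\Omega,\GD,\rho)$ a \emph{body}. The displacement $u$, with strain $\eps(u)=\frac12(\nabla u+\nabla u^T)$, satisfies
\begin{equation}\label{eq:pde}
\rho u_{tt}=\dv\sigma+\rho f,\qquad u|_{\GD}=0,\qquad \sigma n|_{\GN}=h,\qquad (u,u_t)|_{t=0}=(u_0,u_1).
\end{equation}

\subsection{The viscoelastic wave model}
The three-kernel law of \cite{KKNRW} is
\begin{equation}\label{eq:three}
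\sigma+(k_\sigma*\sigma)_t=\mathbb C\eps(u)+k_\eps*\mathbb A\eps(u_t)+k_{\tr\eps}*\mathbb I\tr\eps(u_t).
\end{equation}
We assume that $(1+k_\sigma)*\nu=1$ for some locally finite measure $\nu$ on $[0,\infty)$. This holds in both cases treated in \cite{KKNRW}, because $\delta_0+k$ has a convolution inverse for every locally integrable $k$ \cite[Chapter 2]{GLS}. If $k_\sigma\in W^{1,1}$ and $k_\sigma(0)\ne-1$, then $\nu$ is the inverse of $(1+k_\sigma(0))\delta_0+k_\sigma'$. If $k_\sigma$ is singular and $k*k_\sigma=1$ for an integrable $k$, as in the proof of \cite[Proposition 3.2]{KKNRW}, then $\nu=(\delta_0+k)^{-1}*k$.

Convolving \eqref{eq:three} with $\nu$ gives
\begin{equation}\label{eq:law}
\sigma=\G*\eps(u_t)+(\nu*1)\,\mathbb C\eps(u_0),\qquad \G=\nu*(\mathbb C+k_\eps\mathbb A+k_{\tr\eps}\mathbb I\tr).
\end{equation}
From now on we work with \eqref{eq:law} and allow an arbitrary relaxation tensor $\G(x,t)$. The law is \emph{homogeneous and isotropic} if
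\begin{equation}\label{eq:iso}
\G(t)\eps=2g_\mu(t)\,\eps_d+g_\kappa(t)\,\mathbb I\tr\eps,\qquad \eps_d=\eps-\tfrac1d\mathbb I\tr\eps .
\end{equation}

\subsection*{Assumptions on the relaxation tensor}
The tensor $\G(x,t)$ is a real symmetric linear map on symmetric matrices, measurable in $(x,t)$. For some $\omega_0\ge0$,
\begin{equation}\label{eq:growth}
|\G(x,t)|\le\bar g(t),\qquad \int_0^\infty e^{-\omega_0t}\bar g(t)\,dt<\infty .
\end{equation}
Let $V=\{v\in H^1(\Omega)^d:v|_{\GD}=0\}$. By Korn's inequality we may use the norm $\|v\|=\|\eps(v)\|_{L^2}$ on $V$. A hat denotes the Laplace transform in time. For $v\in V$ put
\[
m_v(s)=\int_\Omega\wh\G(x,s)\eps(v):\eps(v)\,dx .
\]
We call $\G$ \emph{modally stable} if there are $\omega\ge\omega_0$ and $c_0>0$ such that, for all $v\in V$,
\begin{align}
&s+m_v(s)\neq0\quad\text{whenever }\Re s>\omega,\tag{S1}\label{S1}\\
&m_v(\omega+2)\ge c_0\|v\|^2.\tag{S2}\label{S2}
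\end{align}
By scaling $v$, condition \eqref{S1} says that $as+m_v(s)\ne0$ for all $a>0$. This is the characteristic function of the Galerkin approximation with the single mode $v$ and mass $a$.

\begin{remark}\label{rem:passive}
We relate these assumptions to those of \cite{KKNRW}. With $\mathbb D=k_\eps\mathbb A+k_{\tr\eps}\mathbb I\tr-k_\sigma\mathbb C$ we have $\G=\mathbb C+\nu*\mathbb D$. Adding conditions (2.7) and (2.8) of \cite{KKNRW} gives
\[
\int_0^t(\mathbb D*y):(y+(k_\sigma*y)_t)\,d\tau\ge0 .
\]
Take $y=\nu*\eta$, with $\eta$ smooth and zero near $t=0$. Then $y+(k_\sigma*y)_t=\eta$. By density,
\begin{equation}\tag{P}\label{P}
\int_0^te^{-2\omega\tau}\int_\Omega\big((\G-c)*\eps(y)\big):\eps(y)\,dx\,d\tau\ge0\qquad\text{for all }y\in L^2(0,t;V),
\end{equation}
with $\omega=0$ and $c>0$ the least eigenvalue of $\mathbb C$.

Suppose that \eqref{P} holds for all $t$, with some $\omega\geq0$ and $c>0$. Insert the real and imaginary parts of $e^{s\tau}v$ and let $t\to\infty$. This gives $\Re m_v(s)\ge c\|v\|^2\Re(1/s)$ for $\Re s>\max(\omega,\omega_0)$, so $\G$ is modally stable.
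\end{remark}

\subsection{The inverse problem}\label{sec:setup}
Let $d=3$, let $\rho$ be constant, and let the law be \eqref{eq:iso}. Suppose that $\Omega$ contains a cylinder $\Gamma\times(0,l)$, where $\Gamma\subset\R^2$ is a bounded Lipschitz domain, and that its base $\Gamma\times\{0\}$ lies in $\GN$. We identify the base with $\Gamma$. For $j\in\{1,3\}$ let $u^j$ be the solution with $u_0=u_1=f=0$ and traction $h^j$. The tractions and the records are
\begin{equation}\label{eq:records}
h^j=\ell(t)\mathbf 1_\Gamma e_j,\qquad y_j(t)=\int_\Gamma u^j(t)\cdot e_j\,dS .
\end{equation}
For a beam, these are the bending and extension tests of \cite[Section 6]{KKNRW}. The task is to find $g_\mu$ and $g_\kappa$ from $y_1$ and $y_3$.

\subsection{Notation and theoretical preliminaries}
Let $H=L^2(\Omega)^d$, with product $(u,v)=\int\rho\,u\cdot v\,dx$ and norm $|\cdot|$. Then $V\subset H\subset V^*$, with pairing $\langle\cdot,\cdot\rangle$ and dual norm $\|\cdot\|_*$. Both products are extended bilinearly to the complexified spaces. Tractions are regarded as elements of $V^*$, and $\|F\|_{BV}$ is $\|F(0)\|_*$ plus the variation of $F$ in $V^*$. Define
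\[
\langle\cG(t)u,v\rangle=\int_\Omega\G(x,t)\eps(u):\eps(v)\,dx,\quad
\langle F(t),v\rangle=\langle h(t),v\rangle-(\nu*1)(t)\int_\Omega\mathbb C\eps(u_0):\eps(v)\,dx .
\]
We call $u$ a \emph{weak solution} on $(0,T)$ if $w=u-u_0\in L^1(0,T;V)$ satisfies the twice integrated form of \eqref{eq:pde}, \eqref{eq:law}:
\begin{equation}\label{eq:weak}
w+1*\cG*w=t\,u_1+t*(f+F)\qquad\text{in }V^*,\text{ a.e. in }(0,T).
\end{equation}
The Galerkin approximation in a closed subspace of $V$ is obtained by replacing $V$ with that subspace and $H$ with its closure.

\subsection*{Auxiliary results}
Let $\Phi$ be holomorphic with $\Re\Phi\ge0$ in $\Re z>-1$. The Herglotz representation reads
\begin{equation}\label{eq:herglotz}
\Phi(z)=\alpha z+i\Im\Phi(1)+\frac1\pi\int_\R\frac{1-i\xi z}{z-i\xi}\,\frac{\Re\Phi(i\xi)}{1+\xi^2}\,d\xi,\qquad \Re z>0,
\end{equation}
where $\alpha=\lim_{R\to\infty}\Re\Phi(R)/R\ge0$. If $\Phi$ is real on the real axis, this becomes $\Phi(z)=\alpha z+\frac2\pi\int_0^\infty\frac{z}{z^2+\xi^2}\Re\Phi(i\xi)\,d\xi$. In that case
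\begin{equation}\label{eq:poisson}
\frac2\pi\int_0^\infty\frac{R}{R^2+\xi^2}\Re\Phi(i\xi)\,d\xi\le\Phi(R),\qquad R>0,
\end{equation}
and $\Phi(z)/z^2$ is the Laplace transform of the continuous function
\begin{equation}\label{eq:twice}
t\mapsto\alpha+\frac2\pi\int_0^\infty\frac{1-\cos\xi t}{\xi^2}\Re\Phi(i\xi)\,d\xi\ \in\ [0,(2+t^2)\Phi(1)].
\end{equation}

We also use two classical theorems. Dines' theorem \cite{Dines} says that the joint range of two real quadratic forms on a real vector space is a convex cone in $\R^2$. The Cotlar--Stein lemma \cite[Chapter VII]{Stein} says that bounded symmetric operators with $\|E_kE_j\|\le\gamma(k-j)^2$ have all finite sums bounded in norm by $\sum_{n\in\mathbb Z}\gamma(n)$.

\section{Analysis of the viscoelastic equation}\label{sec:analysis}

Under \eqref{S1} and \eqref{S2} the work of the stress need not have a sign, so testing with the velocity gives no estimate. We construct the solution from its Laplace transform instead.

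\begin{theorem}\label{thm:main}
Assume \eqref{eq:growth}, \eqref{S1} and \eqref{S2}. Let $T>0$ and
\[
u_0=0,\qquad u_1\in H,\qquad f\in L^1(0,T;H),\qquad h=1*h_t\ \text{ with }h_t\in BV([0,T];V^*).
\]
\begin{enumerate}
\item[(a)] There is a unique weak solution. It belongs to $C([0,T];V)$ and satisfies
\begin{equation}\label{eq:est}
\max_{0\le t\le T}\|u(t)\|\le Ke^{(\omega+2)T}\big(|u_1|+\|f\|_{L^1(0,T;H)}+\|h_t\|_{BV}\big),
\end{equation}
where $K$ depends only on $\omega$ and $c_0$.
\item[(b)] Suppose also that $\G(x,t)\ge-L$ for $0<t<t_0$, with some $L,t_0>0$. Then $u\in C^1([0,T];H)$, $u_t(0)=u_1$, and $\max_t|u_t(t)|$ obeys the same bound. Now $K$ depends also on $L$, $t_0$ and $\bar g$.
\end{enumerate}
The same holds, with the same constants, for every Galerkin approximation.
\end{theorem}

\begin{proof}
The argument applies unchanged to closed subspaces of $V$. Write $\Pi=\{\Re s>\omega\}$, $\omega_1=\omega+1$ and $s_0=\omega+2$. We use the auxiliary results in the variable $z=s-\omega_1$, so that $s_0$ corresponds to $z=1$.

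\smallskip\noindent\emph{A scalar multiplier.}
We claim that there is a holomorphic function $q$ on $\Pi$, positive on the real axis, with
\begin{equation}\label{eq:mult}
\Re q>0,\qquad \Re\big(q(s)\,m_v(s)/s\big)\ge0\quad\text{for all }v\in V .
\end{equation}

Let $v\ne0$. The function $m_v/s$ omits $(-\infty,0)$ by \eqref{S1}, and is positive at $s_0$ by \eqref{S2}. By the open mapping theorem it also omits $0$. Its principal argument $\theta_v$ is therefore harmonic, with values in $(-\pi,\pi)$. Set $\theta_0=0$. Then
\begin{equation}\label{eq:spread}
\theta_v-\theta_{v'}\le\pi\quad\text{in }\Pi,\qquad\text{for all }v,v'\in V .
\end{equation}
Indeed, if this failed at $s$, then $v,v'\ne0$ and a positive combination of $m_v(s)/s$ and $m_{v'}(s)/s$ would equal $-1$. Dines' theorem, applied to the real and imaginary parts of $v\mapsto m_v(s)/s$, would give $v''\in V$ with $m_{v''}(s)=-s$. This contradicts \eqref{S1}.

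Consider the subharmonic functions on $\Pi$ that lie below $\theta_{v'}+\pi/2$ for every $v'$. This family is closed under maxima and Poisson modification. By \eqref{eq:spread} it contains every $\theta_v-\pi/2$. By Perron's theorem its supremum $\theta$ is harmonic, and $|\theta-\theta_v|\le\pi/2$ for all $v$.

Since $\theta_v(\bar s)=-\theta_v(s)$, we may replace $\theta(s)$ by $\frac12(\theta(s)-\theta(\bar s))$, which vanishes on the real axis. Let $q$ be the exponential of a holomorphic function with imaginary part $-\theta$. Then \eqref{eq:mult} holds, the strict inequality by the minimum principle.

For later use, apply Harnack's inequality to $\Re\sqrt{m_v/s}$. It gives $m_v(r)/r\ge4(r-\omega)^{-2}m_v(s_0)/s_0$ for real $r\ge s_0$. Hence
\begin{equation}\label{eq:lower}
m_v(r)\ge\frac{4c_0}{s_0\,r}\|v\|^2,\qquad r\ge s_0 .
\end{equation}

\smallskip\noindent\emph{The resolvent.}
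Put $\cT(s)=\wh\cG(s)/s$. For $U=v+iv'$, symmetry gives $\langle\wh\cG U,\bar U\rangle=m_v+m_{v'}$. By \eqref{eq:mult}, \eqref{S2} and Harnack's inequality, $\Re\langle q\cT U,\bar U\rangle\ge c(s)\|U\|^2$ with $c(s)>0$. The Lax--Milgram lemma shows that
\[
Y=(q+q\cT)^{-1},\qquad N=qY=(1+\cT)^{-1}
\]
exist and are holomorphic on $\Pi$. They are symmetric operators from $V^*$ to $V$, and they are real on the real axis. The transform of \eqref{eq:weak} is $\wh u=s^{-2}N(u_1+\wh f+\wh h)$.

Fix real $\varphi\in H$ and $\psi\in V^*$, and define
\[
\Phi_1=q\,(\varphi-N\varphi,\varphi),\qquad \Phi_2=\langle\psi,Y\psi\rangle,\qquad n=\langle\psi,N\varphi\rangle=(N\psi,\varphi).
\]
For $\lambda\in\R$, the vector $U=N\varphi+i\lambda Y\psi$ solves $q(U-\varphi)+q\cT U=i\lambda\psi$. Pairing with $\bar U$ and taking real parts gives
\begin{equation}\label{eq:hybrid}
\begin{aligned}
0\le(\Re q)\,|U-\varphi|^2+\Re\langle q\cT U,\bar U\rangle
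&=\Re\big(q(\varphi-U,\varphi)-i\lambda\langle\psi,U\rangle\big)\\
&=\Re\big(\Phi_1-2i\lambda n+\lambda^2\Phi_2\big).
\end{aligned}
\end{equation}
Since $\lambda$ is arbitrary, $\Re\Phi_1\ge0$, $\Re\Phi_2\ge0$, and
\begin{equation}\label{eq:key}
(\Im n)^2\le\Re\Phi_1\,\Re\Phi_2\qquad\text{in }\Pi .
\end{equation}

For real $r\ge s_0$ we have $0\le N(r)\le1$ on $H$. Together with \eqref{S2}, this gives
\begin{equation}\label{eq:diag}
\Phi_1(s_0)\le q(s_0)|\varphi|^2,\qquad \Phi_2(s_0)\le\frac{s_0}{c_0\,q(s_0)}\|\psi\|_*^2 .
\end{equation}
The multiplier cancels in the product of these bounds, so we need no information on its size.

\smallskip\noindent\emph{The displacement.}
Apply \eqref{eq:herglotz} to the two functions $\Phi_1+\Phi_2\pm2in$ and subtract. Their coefficients $\alpha$ agree, because $n$ is real on the real axis. Also, $\Im n(\omega_1+i\xi)$ is odd in $\xi$. We obtain
\begin{equation}\label{eq:KK}
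n(s)=n(s_0)+(z^2-1)\,\frac2\pi\int_0^\infty\frac{\xi}{z^2+\xi^2}\,\frac{\Im n(\omega_1+i\xi)}{1+\xi^2}\,d\xi .
\end{equation}
Let $\Im N(s)$ be the real symmetric operator $(N(s)-N(\bar s))/2i$, and set
\[
\Sigma(t)=\frac2\pi\int_0^\infty\frac{\sin\xi t}{1+\xi^2}\,\Im N(\omega_1+i\xi)\,d\xi .
\]
By \eqref{eq:key}, the part of $\langle\psi,\Sigma(t)\varphi\rangle$ coming from $\xi>R$ has modulus at most
\[
\Big(\frac2\pi\int_R^\infty\frac{\Re\Phi_1(\omega_1+i\xi)}{1+\xi^2}\,d\xi\Big)^{1/2}
\Big(\frac2\pi\int_R^\infty\frac{\Re\Phi_2(\omega_1+i\xi)}{1+\xi^2}\,d\xi\Big)^{1/2}.
\]
For $R=0$, \eqref{eq:poisson} and \eqref{eq:diag} bound this by $(s_0/c_0)^{1/2}|\varphi|\,\|\psi\|_*$. As $R\to\infty$ with $\varphi$ fixed, the first factor tends to zero, while the second stays bounded for $\|\psi\|_*\le1$. So the integral for $\Sigma(t)\varphi$ converges in $V$, uniformly in $t$. The same holds for $\Sigma(t)\psi$ in $H$. Thus $\Sigma$ is strongly continuous, with norm at most $(s_0/c_0)^{1/2}$, both from $H$ to $V$ and from $V^*$ to $H$. By \eqref{S2}, $N(s_0)$ obeys the same norm bounds.

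Let $\Sigma_1=e^{\omega_1t}\Sigma$. By \eqref{eq:KK}, $N/s^2$ is the Laplace transform of
\begin{equation}\label{eq:S}
S=tN(s_0)+\Sigma_1-2\omega_1\,1*\Sigma_1+(\omega_1^2-1)\,t*\Sigma_1 .
\end{equation}
This function is strongly continuous between the same spaces, vanishes at $0$, and has norm at most $Ke^{s_0t}$.

For the traction, apply \eqref{eq:twice} to $q$ and to $\Phi_2$, and polarize in $\psi$. Then $q/z^2$ and $Y/z^2$ are the transforms, in $z$, of a continuous scalar function $Q$ and of a weakly continuous function $\mathcal Y$ with values in $\mathcal L(V^*,V)$. They satisfy
\[
|Q(t)|\le(2+t^2)\,q(s_0),\qquad\|\mathcal Y(t)\|\le(2+t^2)\frac{s_0}{c_0\,q(s_0)} .
\]
Now $N/s^4=(1-\omega_1/s)^4(q/z^2)(Y/z^2)$. Hence $S_2=t*S$ is continuous with values in $\mathcal L(V^*,V)$, vanishes at $0$, and has norm at most $Ke^{s_0t}$.

Extend $f$ by zero and $h_t$ by a constant beyond $T$. Let $dh_t$ be the derivative measure of $h_t$, including the atom $h_t(0)$ at the origin. Then
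\begin{equation}\label{eq:formula}
u=Su_1+S*f+S_2*dh_t
\end{equation}
is continuous in $V$ and satisfies \eqref{eq:est}. Its transform shows that it solves \eqref{eq:weak}.

\smallskip\noindent\emph{Uniqueness.}
Let $w\in L^1(0,T;V)$ solve \eqref{eq:weak} with zero data, and extend it by zero. Then $e=w+1*\cG*w$ vanishes on $(0,T)$. For large real $r$, \eqref{eq:lower} gives
\[
\|\wh w(r)\|=\|N(r)\wh e(r)\|\lesssim r^2\exp(-rT).
\]
Lemma~\ref{lem:laplace}, applied to each $\langle\psi,w\rangle$, yields $w=0$. This proves (a).

\smallskip\noindent\emph{The velocity.}
Under the hypothesis of (b), the function
\[
r\mapsto\int_0^{t_0}e^{-rt}\big(\langle\cG(t)v,v\rangle+L\|v\|^2\big)\,dt
\]
is nonincreasing. For $r\ge s_0$ it differs from $m_v(r)$ by at most $C\|v\|^2/r$. Thus, for $R\ge r\ge s_0$, we have $m_v(R)\le m_v(r)+2C\|v\|^2/r$. By \eqref{eq:lower},
\begin{equation}\label{eq:decay}
\langle\cT(R)v,v\rangle\lesssim\frac rR\,\langle\cT(r)v,v\rangle .
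\end{equation}

Let $I_0=[0,1]$ and $I_k=[2^{k-1},2^k]$ for $k\ge1$. Put $s_k=\omega_1+2^k$ and $N_k=N(s_k)|_H$. Define symmetric operators on $H$ by
\[
E_k(t)=\frac2\pi\int_{I_k}\frac{\xi\cos\xi t}{1+\xi^2}\,\Im N(\omega_1+i\xi)\,d\xi .
\]
On $I_k$ we have $\xi/(1+\xi^2)\le4\cdot2^k/(4^k+\xi^2)$. For $\varphi,\psi\in H$, inequality \eqref{eq:key} and \eqref{eq:poisson} with $R=2^k$ give
\[
|(E_k\varphi,\psi)|\le4\big(\Phi_1(s_k)\Phi_2(s_k)\big)^{1/2}=4\,|(1-N_k)^{1/2}\varphi|\,|N_k^{1/2}\psi| .
\]
Since $E_k$ is symmetric, it follows that
\begin{equation}\label{eq:Ek}
|E_k\varphi|\le4\min\big\{|(1-N_k)^{1/2}\varphi|,\ |N_k^{1/2}\varphi|\big\}.
\end{equation}

The spectral theorem gives $|(1-N_k)^{1/2}v|^2\le\langle\cT(s_k)v,v\rangle$ for $v\in V$. Also, $v=N_j^{1/2}\varphi$ lies in $V$ and satisfies $|v|^2+\langle\cT(s_j)v,v\rangle=|\varphi|^2$. So \eqref{eq:decay} implies $\|(1-N_k)^{1/2}N_j^{1/2}\|\lesssim2^{-(k-j)/2}$ for $k\ge j$, in the operator norm of $H$. Using both bounds in \eqref{eq:Ek} and taking adjoints,
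\[
\|E_kE_j\|\le4\|E_j(1-N_k)^{1/2}\|\le16\|N_j^{1/2}(1-N_k)^{1/2}\|\lesssim2^{-(k-j)/2}.
\]
By the Cotlar--Stein lemma, the partial sums of $\sum_kE_k(t)$ are bounded uniformly in $t$.

For $\varphi\in V$, \eqref{eq:Ek} gives $|E_k\varphi|\lesssim2^{-k/2}\|\varphi\|$. Hence $\sum_kE_k(t)\varphi$ converges uniformly in $t$, first for $\varphi\in V$ and then, by density, for $\varphi\in H$. The partial sums are the derivatives of truncations of the integral defining $\Sigma$. So $\Sigma$ is strongly $C^1$ on $H$, with bounded derivative. By \eqref{eq:S}, $S$ is strongly $C^1$ on $H$ and $\|S'(t)\|\le Ke^{s_0t}$.

Since $S_2*dh_t=S*h$, formula \eqref{eq:formula} gives
\[
u_t=S'u_1+S'*f+S*h_t\in C([0,T];H),
\]
with the stated bound. Differentiating \eqref{eq:weak} shows that $u_t(0)=u_1$.
\end{proof}

We turn to necessity. It is enough to consider solutions on $(0,\infty)$ with $u_0=f=h=0$, and the estimate
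\begin{equation}\label{eq:stab}
\|u(t)\|\le Ke^{\omega t}|u_1|,\qquad t\ge0 .
\end{equation}

\begin{theorem}\label{thm:converse}
Assume \eqref{eq:growth}.
\begin{enumerate}
\item[(a)] Fix $\Omega$ and $\GD$. Then $\G$ is modally stable if and only if there are $K,\omega$ such that \eqref{eq:stab} holds for all densities, all $u_1$ and all Galerkin approximations.
\item[(b)] Let $d\ge2$, and let $\G$ have the form \eqref{eq:iso}, with neither $g_\mu$ nor $g_\kappa$ zero almost everywhere. Then the following are equivalent.
\begin{enumerate}
\item[(i)] There is $\omega\ge\omega_0$ such that $s+\alpha\wh g_\mu(s)+\beta\wh g_\kappa(s)\ne0$ for all $\alpha,\beta>0$ and $\Re s>\omega$.
\item[(ii)] $\G$ is modally stable on every body, with common constants $\omega,c_0$.
\item[(iii)] There are $K,\omega$ such that, for every body and every $u_1\in H$, there is a weak solution satisfying \eqref{eq:stab}.
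\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\omega\ge\omega_0$ in \eqref{eq:stab}.

(a) Sufficiency is Theorem~\ref{thm:main}. Conversely, let $\|v\|=1$, and let $\xi(t)v$ be the approximation in the span of $v$ with $u_1=v$. By scaling the density, $a=|v|^2$ can be any positive number. We have $(as^2+sm_v)\wh\xi=a$, so \eqref{eq:stab} gives
\[
|as^2+sm_v(s)|\ge\sqrt a\,(\Re s-\omega)/K\qquad\text{for all }a>0,\ \Re s>\omega .
\]
This implies \eqref{S1}, and it forces $m_v(s_0)>0$ at $s_0=\omega+2$. The choice $a=m_v(s_0)/s_0$ yields \eqref{S2} with $c_0=K^{-2}s_0^{-3}$.

(b) Assume (i). By Hurwitz's theorem it extends to $\alpha,\beta\ge0$. Since
\[
m_v=2\|\eps_d(v)\|_{L^2}^2\,\wh g_\mu+\|\dv v\|_{L^2}^2\,\wh g_\kappa,
\]
condition \eqref{S1} holds on every body. The functions $\wh g_\mu/s$ and $\wh g_\kappa/s$ omit $(-\infty,0)$ and are not identically zero. They therefore omit $0$ and are positive on the real axis. So \eqref{S2} holds with $c_0=\min\{2\wh g_\mu(\omega+2),\,d\,\wh g_\kappa(\omega+2)\}$. This is (ii), and (iii) follows from Theorem~\ref{thm:main}.

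Now assume (iii). For $R>0$, $R\ne1$, let $\Omega$ be the shell between the spheres $\GD=\{|x|=R\}$ and $\GN=\{|x|=1\}$. The field $v=(1-R^d|x|^{-d})x$ lies in $V$. It is a gradient with constant divergence $d$, so $\dv(\wh\G\eps(v))=0$. Its radial stress on $\GN$ is $d\,\wh g_\kappa+2(d-1)R^d\wh g_\mu$. Integration by parts gives
\[
\langle\wh\cG(s)U,v\rangle=\gamma(s)\int_{\GN}U\cdot v\,dS\quad(U\in V),\qquad
\gamma=\frac{2(d-1)R^d\,\wh g_\mu+d\,\wh g_\kappa}{|1-R^d|}.
\]

We concentrate the mass at the free surface. Given $a>0$, let $\rho_j=j^{-1}+aj\mathbf 1_{\{||x|-1|<1/j\}}$. Integration along rays shows that
\[
\Big|\int_\Omega\rho_jU\cdot v\,dx-a\int_{\GN}U\cdot v\,dS\Big|\lesssim j^{-1/2}\|U\| .
\]
Fix $s$ with $\Re s>\omega$. Let $U_j$ be the transform at $s$ of the solution with density $\rho_j$ and $u_1=v$. By \eqref{eq:stab}, the $U_j$ are bounded in $V$. Testing the transformed equation with $v$ gives
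\[
s\,(as+\gamma(s))\int_{\GN}U_j\cdot v\,dS\longrightarrow a\int_{\GN}v\cdot v\,dS>0 .
\]
Hence $as+\gamma(s)\ne0$. As $a$ and $R$ vary, this proves (i) for all $\alpha,\beta>0$ with $\alpha/\beta\ne2(d-1)/d$. Hurwitz's theorem gives the remaining ratio.
\end{proof}

If $g_\mu$ and $g_\kappa$ are bounded below near $t=0$, Theorem~\ref{thm:main}(b) shows that (i) also characterizes the full energy estimate, with $|u_t(t)|$ added on the left of \eqref{eq:stab}. The uniformity in the density is part of these statements. We do not claim necessity for one fixed density, and we do not know whether (iii) implies (ii) for anisotropic laws.

The next example shows that modal stability is strictly weaker than \eqref{P}.

\begin{example}\label{ex}
Let $d\geq2$, and in \eqref{eq:iso} take
\[
b(t)=\sum_{n\ge1}4^{-n}\cos\xi_nt,\quad \xi_n=8^n,\qquad g_\mu=(b*b)_t,\qquad g_\kappa=b .
\]
The derivative of $\cos\xi_nt*\cos\xi_kt$ equals
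\[
\frac{\xi_n^2\cos\xi_nt-\xi_k^2\cos\xi_kt}{\xi_n^2-\xi_k^2}\quad(n\ne k),\qquad \cos\xi_nt-\frac{\xi_nt}2\sin\xi_nt\quad(n=k).
\]
So $g_\mu$ is continuous and grows at most linearly. For $\Re s>0$ we have $\Re\wh b>0$, and therefore
\[
s+\alpha\wh g_\mu+\beta\wh g_\kappa=s\,\wh b\,\big(1/\wh b+\alpha\wh b+\beta/s\big)\ne0 .
\]
Both parts of Theorem~\ref{thm:main} thus apply on every body.

Now fix any $x>0$ and let $s=i\xi_n+(1-i)x$. As $n\to\infty$,
\[
\wh b(s)=\frac{4^{-n}}{2(1-i)x}+O(8^{-n}),\qquad
\wh g_\mu(s)=s\,\wh b(s)^2=-\frac{2^{-n}}{8x^2}\,(1+o(1)).
\]
So $\Re\wh g_\mu$ takes negative values in every right half-plane, even after a constant is added to $g_\mu$. By Remark~\ref{rem:passive}, applied to a divergence-free $v$, no weight makes \eqref{P} hold for all $t$.
\end{example}

In the passive case, rougher data are allowed and the kernels are needed only on $(0,T)$. By Remark~\ref{rem:passive}, the following result applies under the positivity hypotheses of \cite{KKNRW}, for bounded and singular $k_\sigma$ alike. The argument is the usual one; compare \cite{Pruss,Sae}.

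\begin{proposition}\label{prop:passive}
Let $|\G|\le\bar g\in L^1(0,T)$, and let \eqref{P} hold for $t\le T$ with some $\omega\ge0$ and $c>0$. Let $u_0\in V$, $u_1\in H$, $f\in L^1(0,T;H)$ and $h\in BV([0,T];V^*)$. Then there is a unique weak solution. It lies in $C([0,T];V)\cap C^1([0,T];H)$, and
\[
\max_{0\le t\le T}\big(\|u(t)\|+|u_t(t)|\big)\lesssim\|u_0\|+|u_1|+\|f\|_{L^1(0,T;H)}+\|h\|_{BV}.
\]
\end{proposition}

\begin{proof}
Since $\nu*1$ has bounded variation, it suffices to treat \eqref{eq:weak} for arbitrary $F\in BV([0,T];V^*)$. On a finite-dimensional subspace, \eqref{eq:weak} is a Volterra equation of the second kind. Its solution is in $W^{2,1}$ and satisfies $w_{tt}+\cG*w_t=f+F$. Testing with $e^{-2\omega t}w_t$ and using \eqref{P} gives
\[
e^{-2\omega t}\big(|w_t(t)|^2+c\|w(t)\|^2\big)\le|u_1|^2+2\int_0^te^{-2\omega\tau}\langle f+F,w_t\rangle\,d\tau .
\]
After integrating by parts in the term with $F$, we obtain
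\begin{equation}\label{eq:energy}
\sup_t\big(\|w\|+|w_t|\big)\lesssim|u_1|+\|f\|_{L^1(0,T;H)}+\|F\|_{BV}.
\end{equation}
A weak-$*$ limit along increasing subspaces with dense union is a weak solution satisfying \eqref{eq:energy}. If $w$ is any weak solution with zero data, then $t*w$ is one too. It is regular enough for the same test, so $w=0$.

By \eqref{eq:energy}, the data $(u_1,f,F)$ for which $w\in C([0,T];V)\cap C^1([0,T];H)$ form a closed subspace. We show that it contains all data.

If $f$ is smooth and zero near $t=0$, the solution for $(0,f,0)$ is the antiderivative of the solution for $(0,f_t,0)$. By density, the subspace contains every $(0,f,0)$.

Next, let $P_k$ be orthogonal projections of $V^*$ onto finite-dimensional subspaces of $H$, converging strongly to the identity. Then $P_kF\in L^1(0,T;H)$. Dominated convergence, applied to the density of $dF$ with respect to its variation, gives $P_kF\to F$ in $BV$. So the subspace contains every $(0,0,F)$.

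Finally, if $w$ has data $(u_1,0,0)$ with $u_1\in V$, then $w-tu_1$ has data $(0,0,-(1*\cG)u_1)$. Density of $V$ in $H$ finishes the proof.
\end{proof}

\section{Determining the kernels from additional observations}\label{sec:inverse}

We return to the experiments of Section~\ref{sec:setup}. The two relaxation functions may have singularities of different orders. The estimates below are therefore uniform in the ratio of the two moduli.

\begin{theorem}\label{thm:inverse}
Let the body be as in Section~\ref{sec:setup}. Let $(g_\mu,g_\kappa)$ and $(\tilde g_\mu,\tilde g_\kappa)$ satisfy the hypotheses and condition \textup{(i)} of Theorem~\ref{thm:converse}(b). Let $\ell=1*\ell_t$ with $\ell_t\in BV([0,T])$, and suppose that $\ell$ does not vanish identically on any interval $(0,\tau)$. If the records \eqref{eq:records} satisfy
\[
y_1=\tilde y_1\quad\text{and}\quad y_3=\tilde y_3\quad\text{on }(0,T),
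\]
then $g_\mu=\tilde g_\mu$ and $g_\kappa=\tilde g_\kappa$ almost everywhere on $(0,T)$.
\end{theorem}

\begin{proof}
Extend $\ell_t$ by a constant beyond $T$. Throughout, $s$ is real and large, and $\|\cdot\|_2$ is the unweighted $L^2$ norm.

\smallskip\noindent\emph{The transformed problem.}
Set $p_1=s\wh g_\mu(s)$ and $p_3=s\wh g_\kappa(s)+\frac43p_1$. Estimate \eqref{eq:lower} for a divergence-free field bounds $p_1$ below. Also $\wh g_\kappa(s)>0$, and both transforms are bounded. So, for both laws, $p=(p_1,p_3)$ lies in
\[
\mathcal R_s=\{p:\ c\le p_1\le\tfrac34p_3\le Cs\}
\]
with fixed $c,C>0$. For any $p\in\mathcal R_s$, define
\begin{gather*}
A_3(u,v)=\int_\Omega\dv u\,\dv v\,dx,\qquad A_1(u,v)=2\int_\Omega\eps(u):\eps(v)\,dx-2A_3(u,v),\\
B(u,v)=s^2(u,v)+p_1A_1(u,v)+p_3A_3(u,v).
\end{gather*}
The elastic part of $B(v,v)$ equals $2p_1\|\eps_d(v)\|_2^2+(p_3-\frac43p_1)\|\dv v\|_2^2$. On bounded Lipschitz domains in $\R^3$, the trace-free Korn inequality $\|\nabla v\|_2\lesssim\|\eps_d(v)\|_2+\|v\|_2$ holds \cite{Dain}. Combining it with the multiplicative trace inequality, we get, uniformly on $\mathcal R_s$,
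\begin{equation}\label{eq:Bnorm}
\|v\|_B^2:=B(v,v)\asymp s^2\|v\|_2^2+p_1\|\nabla v\|_2^2+p_3\|\dv v\|_2^2,\qquad
\|v\|_{L^2(\Gamma)}^2\lesssim\frac{\|v\|_B^2}{s\sqrt{p_1}} .
\end{equation}

For $j\in\{1,3\}$, let $U_j\in V$ solve $B(U_j,v)=\int_\Gamma v\cdot e_j\,dS$ for all $v\in V$. Put $J_j(p)=B(U_j,U_j)$. Then $\partial J_j/\partial p_k=-A_k(U_j,U_j)$, and $\wh y_j=\wh\ell\,J_j$ at the point $p$ given by the law. With $Z_j=s\sqrt{\rho p_j}$, we claim that
\begin{equation}\label{eq:jac}
Z_jJ_j\to|\Gamma|,\qquad Z_j\,p_kA_k(U_j,U_j)\to\tfrac12|\Gamma|\,\delta_{jk}\qquad(s\to\infty),
\end{equation}
uniformly on $\mathcal R_s$.

\smallskip\noindent\emph{The boundary layer.}
Fix $j$, and write $Z=Z_j$ and $\delta=\sqrt{p_j/\rho}/s$. Then $\delta\lesssim s^{-1/2}$ and $Z=p_j/\delta=\rho s^2\delta$. With $b=s^{-3/4}$, set
\[
\eta(x')=\min\{1,\operatorname{dist}(x',\partial\Gamma)/b\},\qquad \chi(x_3)=\zeta(x_3)e^{-x_3/\delta},\qquad W=Z^{-1}\eta\chi\,e_j .
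\]
Here $\zeta$ is a fixed smooth function, equal to $1$ near $0$ and to $0$ near $l$. Extended by zero outside the cylinder, $W$ lies in $V$. We have
\[
\|\nabla\eta\|_2^2\lesssim b^{-1},\qquad\|1-\eta\|_2^2\lesssim b,\qquad\|\chi\|_2^2\sim\frac\delta2,\qquad\|\chi'\|_2^2\sim\frac1{2\delta}.
\]

Split $\nabla W=Z^{-1}\eta\chi'e_j\otimes e_3+\Theta$, where $\Theta=Z^{-1}\chi\,e_j\otimes\nabla\eta$. Then
\begin{equation}\label{eq:Theta}
Zp_3\|\Theta\|_2^2\lesssim\frac{p_3}{s^2b}\lesssim s^{-1/4}.
\end{equation}
The stress of the first part is $Z^{-1}\eta\chi'\Lambda_j$, where
\[
\Lambda_1=p_1(e_1\otimes e_3+e_3\otimes e_1),\qquad\Lambda_3=\operatorname{diag}(p_3-2p_1,\,p_3-2p_1,\,p_3).
\]
In both cases $\Lambda_je_3=p_je_j$ and $|\Lambda_j|\lesssim p_j$.

Integration by parts over the cylinder gives $B(W-U_j,v)=R_1+R_2+R_3+R_4$. Here $R_1$ is the contribution of $\Theta$, so that $|R_1|\lesssim\sqrt{p_3}\,\|\Theta\|_2\|v\|_B$, and
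\begin{gather*}
R_2=-\frac1Z\int\chi'\,\Lambda_j\nabla\eta\cdot v\,dx,\qquad
R_3=\frac{\rho s^2}Z\int\eta\,(\chi-\delta^2\chi'')\,v\cdot e_j\,dx,\\
R_4=-\int_\Gamma(1-\eta)\,v\cdot e_j\,dS .
\end{gather*}
The function $\chi-\delta^2\chi''$ vanishes near $0$, and so is $O(e^{-c'/\delta})$ for some $c'>0$. For $\|v\|_B=1$, \eqref{eq:Bnorm} and \eqref{eq:Theta} yield
\[
Z(R_1^2+R_2^2)\lesssim\frac{p_3}{s^2b},\qquad ZR_3^2\lesssim s^2e^{-2c'/\delta},\qquad ZR_4^2\lesssim b\sqrt{p_3/p_1}.
\]
Each bound is $O(s^{-1/4})$. Hence $Z\|W-U_j\|_B^2\lesssim s^{-1/4}$.

By \eqref{eq:Bnorm}, the forms $p_kA_k$ are uniformly bounded in $\|\cdot\|_B$. It is therefore enough to check \eqref{eq:jac} with $W$ in place of $U_j$, and by \eqref{eq:Theta} we may drop $\Theta$. On the gradient $e_j\otimes e_3$, the integrand of $A_k$ equals $\delta_{jk}$. Finally,
\[
Z^{-1}p_j\|\eta\chi'\|_2^2\to\tfrac12|\Gamma|,\qquad Z^{-1}\rho s^2\|\eta\chi\|_2^2\to\tfrac12|\Gamma| .
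\]
This proves \eqref{eq:jac}.

\smallskip\noindent\emph{Comparison of the two laws.}
By \eqref{eq:jac}, the Jacobian of $(\log J_1,\log J_3)$ with respect to $(\log p_1,\log p_3)$ tends to $-\frac12\mathrm{Id}$, uniformly on $\mathcal R_s$. In these coordinates $\mathcal R_s$ is convex. We integrate along the segment joining the two laws and use $p_k\lesssim s$ and $J_j\gtrsim s^{-3/2}$. This gives
\[
|p-\tilde p|\lesssim s^{5/2}\sum_j|J_j(p)-J_j(\tilde p)| .
\]
The records agree on $(0,T)$ and grow at most exponentially by Theorem~\ref{thm:main}. Hence
\[
|\wh\ell(s)|\,|J_j(p)-J_j(\tilde p)|=|\wh y_j(s)-\wh{\tilde y}_j(s)|\lesssim e^{-sT}.
\]
So the transforms of $\ell*(g_\mu-\tilde g_\mu)$ and $\ell*(g_\kappa-\tilde g_\kappa)$ are $O(s^{3/2}e^{-sT})$. By Lemma~\ref{lem:laplace}, both convolutions vanish on $(0,T)$. Titchmarsh's convolution theorem \cite{Tit} says that the lower ends of supports add under convolution. Since $0\in\operatorname{supp}\ell$, the conclusion follows.
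\end{proof}

\begin{remark}
The interval in the conclusion is optimal, since by \eqref{eq:weak} and uniqueness the records on $(0,T)$ depend only on $\G|_{(0,T)}$. If $k_\sigma=0$, $\mathbb A$ is the identity and the Lam\'e constants are known, the theorem determines $k_\eps$ and $k_{\tr\eps}$ on $(0,T)$. For laws satisfying \eqref{P} for all $t$, the profile $\ell$ may be merely of bounded variation: apply the theorem to the antiderivatives of the load and of the records. This covers the ramp with sudden release used in \cite[Section 6]{KKNRW}.
\end{remark}

\appendix
\section{An auxiliary lemma on Laplace transforms}

The following fact is known; see \cite[Appendix 2]{Simon}.

\begin{lemma}\label{lem:laplace}
Let $e^{-\omega t}\phi\in L^1(0,\infty)$, and suppose that $|\wh\phi(s)|\le Cs^ke^{-sT}$ for all large real $s$. Then $\phi=0$ almost everywhere on $(0,T)$.
\end{lemma}

\begin{proof}
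For $0<a<T$, let $\Psi(s)=\int_0^ae^{s(a-t)}\phi(t)\,dt$. This is an entire function of exponential type, bounded for $\Re s\le0$. For large real $s$,
\[
\Psi(s)=e^{sa}\wh\phi(s)-\int_a^\infty e^{-s(t-a)}\phi(t)\,dt\longrightarrow0 .
\]
By the Phragm\'en--Lindel\"of principle, $\Psi$ is bounded in the two remaining quadrants. Liouville's theorem gives $\Psi=0$, so $\phi=0$ on $(0,a)$.
\end{proof}

\end{document}
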